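# Synthetic Controls with Multiple Outcomes: The Optimal Order of the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Lee and Panchenko (2023) bound the bias of the synthetic control estimator with $K$ related outcomes and $T_0$ pre-treatment periods by $O((KT_0)^{-1/2})$, assuming a perfect pre-treatment fit. We keep their factor model and fixed donor pool, and replace the perfect fit by balance in the predictors and an identification condition. When the shocks have $p\ge2$ moments and the treated unit is interior to the convex hull of the controls, we construct convex weights with bias $O((KT_0)^{-(p-1)})$. With sub-Gaussian shocks the bias is exponentially small. Matching lower bounds show that these orders are optimal, and locate the transition to the order $(KT_0)^{-1/2}$ at the boundary of the hull.

*Keywords:* Synthetic control; Bias reduction; Factor model

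*JEL codes:* C13, C21, C23

## 1 Introduction

The synthetic control (SC) method of Abadie and Gardeazabal (2003) and Abadie et al. (2010) predicts the untreated outcome of a treated unit by a convex combination of control units. Tian, Lee and Panchenko (2023), henceforth TLP, learn one set of weights from $K$ related outcomes over $T_0$ pre-treatment periods. Their Proposition 1 bounds the bias by $O(N^{-1/2})$, where $N=KT_0$. It assumes a fixed number of controls and weights that reproduce all $N$ pre-treatment observations exactly.

Our contribution is to determine how small the bias of convex weights can be in this model. Let the shocks have $p\ge2$ moments, and let $d\ge0$ measure how deep the predictors of the treated unit lie in the convex hull of those of the controls. We construct convex weights whose bias is at most a constant times

$$
\frac{e^{-cNd^2}}{\sqrt N}+\frac1{(\sqrt N+Nd)^{p-1}}. \tag{1}
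$$

We also prove that, in the worst case, no convex weights improve on (1) except in the constants. The order (1) never exceeds that of TLP. For an interior treated unit it is $N^{-1}$ with two moments and $N^{-3}$ with four. With sub-Gaussian shocks the second term disappears.

These results need no perfect fit. This matters because a perfect fit has probability zero once the shocks are continuous and $N$ reaches the number of controls. Without it, least-squares weights are in general asymptotically biased (Ferman and Pinto, 2021), so new weights are needed. We add an identification condition, which cannot simply be dropped. It holds for almost all loadings when the donor pool is moderately large. It also holds for every interior treated unit, whatever the donor pool, when each unit's shocks are identically distributed.

Several papers obtain asymptotic unbiasedness under imperfect fit. Ferman (2021) and Hirshberg (2021) let the donor pool grow. Shi et al. (2021), Fry (2024) and Powell (2026) allow a fixed pool by using control units as instruments, an idea we borrow. For regular moment estimators, however, the leading bias term is generally of order $N^{-1}$ no matter how many moments exist (Newey and Smith, 2004).

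We also borrow the idea of removing bias by estimating a polynomial with independent observations. See Robins et al. (2008), Koltchinskii and Li (2023), Bonhomme et al. (2026), Chang and Kuchibhotla (2026) and, for matrix inverses, Agarwal et al. (2017). Here the observations are not identically distributed, the moment equations have unknown rank and many solutions, and the solution must be nonnegative. That range restrictions conflict with unbiasedness is classical (Hoeffding, 1984). Our lower bound quantifies the conflict.

The closest work on multiple outcomes is Sun et al. (2025). Under imperfect fit, they bound the bias given the pre-treatment data by $O(1)$ for the weights of TLP, and by $O(K^{-1/2})$ for weights fitted to averaged outcomes. They do not need our identification condition, but their second bound requires the factors to survive averaging. For our weights the same conditional bias is $O(N^{-1/2})$ in root mean square, and its mean obeys (1).

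Section 2 presents the framework, the weights and the results. Section 3 gives an illustration with two controls, and Section 4 concludes. Proofs are in Appendix A.

## 2 Theoretical Framework

### 2.1 Multiple outcomes framework

Unit 1 is treated after period $T_0$, and units $j=2,\dots,J+1$ are never treated. For outcome $k\le K$, the untreated potential outcome is

$$
Y^0_{it,k}=\delta_{t,k}+Z_i'\theta_{t,k}+\mu_i'\lambda_{t,k}+\varepsilon_{it,k}, \tag{2}
$$

where $Z_i\in\mathbb R^r$ is observed and $\mu_i\in\mathbb R^f$ is not. Only the shocks are random. The target is the fixed effect of treatment $\tau_{1t,k}=Y_{1t,k}-Y^0_{1t,k}$ for $t>T_0$. We call a pair $(t,k)$ a *cell*, hold $J$ fixed, and let the number $N=KT_0$ of pre-treatment cells grow. The case $T_0=1$ is allowed.

**Condition 1.** The shocks are independent across $i,t,k$ with mean zero. For some real $p\ge2$, $\mathbb E|\varepsilon_{it,k}|^p\le\bar m$ for all $i$, $k$ and $t\le T_0$.

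**Condition 2.** In all cells $\|\lambda_{t,k}\|\le\bar\lambda$. The smallest eigenvalue of $\Lambda=N^{-1}\sum_{k}\sum_{t\le T_0}\lambda_{t,k}\lambda_{t,k}'$ is at least $\underline\xi>0$.

These are the first two conditions of TLP, except that our moment bound is uniform and covers the treated unit. They impose the bound $\bar\lambda$ within their proof. The coefficients $\delta_{t,k}$ and $\theta_{t,k}$ are unrestricted.

Let $\mathcal W=\{w\ge0:\sum_jw_j=1,\ \sum_jw_jZ_j=Z_1\}$, and write $\beta(w)=\mu_1-\sum_jw_j\mu_j$ for the imbalance in the unobserved predictors.

**Condition 3.** Some $w\in\mathcal W$ has $\beta(w)=0$.

The *depth* of the treated unit is

$$
d=\max\{\min\nolimits_jw_j:\ w\in\mathcal W,\ \beta(w)=0\}.
$$

It is positive exactly when $(Z_1,\mu_1)$ lies in the relative interior of the convex hull of the $(Z_j,\mu_j)$.

Condition 3 is weaker than a perfect fit for all large $N$. Indeed, the proof in TLP shows that the imbalance of perfectly fitting weights tends to zero in probability, and $\beta(\mathcal W)$ is compact. A perfect fit, in contrast, places an $N$-vector in a set of dimension at most $J-1$ that is independent of it.

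To state the identification condition, define the space of contrasts

$$
L=\Big\{u\in\mathbb R^{J+1}:\sum_iu_i=0,\ \sum_iu_iZ_i=0\Big\}.
$$

Let $L_B$ contain the contrasts supported on a set $B$ of units, and let $\boldsymbol\mu$ be the matrix with rows $\mu_i'$. Call $B$ *informative* if $\boldsymbol\mu'L_B=\boldsymbol\mu'L$.

**Condition 4.** One of the following holds.

(a) $J\ge2(r+f+1)$, and every set of $\lfloor J/2\rfloor$ controls is informative.

(b) The pre-treatment shocks of each unit $i$ have a common distribution $F_i$, and every set of $J$ of the $J+1$ units is informative.

Case (a) allows arbitrary heteroskedasticity and resembles the rank condition of Anderson and Rubin (1956). Once $J\ge2(r+f+1)$, it holds for almost all $(\mu_2,\dots,\mu_{J+1})$, because each relevant $L_B$ has dimension at least $f$.

In case (b), informativeness is automatic when $d>0$. Some $v\in L$ then has $\boldsymbol\mu'v=0$ and no zero entry, so subtracting a multiple of $v$ removes any given coordinate of a contrast. Identification in this case comes from non-normality, as in Reiersøl (1950), and the boundedness of the factors supplies it.

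### 2.2 Constructing the weights

We first turn a *group* of $\ell$ pre-treatment cells into a moment matrix $G$. This matrix acts on a Euclidean space $\mathcal L$ equipped with a linear map $\sigma:\mathcal L\to L$. Write $\mathbf Y\in\mathbb R^{J+1}$ for the outcomes in a cell, and $P$, $P_B$ for the orthogonal projections on $L$, $L_B$. The subscript $-i$ denotes all units but $i$.

Under Condition 4(a), take $\ell=1$. Let $B$ range over the sets of $\lceil J/2\rceil$ controls, and let the remaining controls $B^c$ serve as instruments:

$$
\mathcal L=\prod_BL_{\{1\}\cup B},\qquad\sigma(z)=\sum_Bz_B,\qquad Gz=\big((\mathbf Y'z_B)\,P_{B^c}\mathbf Y\big)_B. \tag{3}
$$

Under Condition 4(b), take $\mathcal L=L$, $\sigma(z)=z$ and $\ell=2^{J+2}$. Label the cells of a group by $(S,b)$, where $S\subseteq\{1,\dots,J+1\}$ and $b\in\{1,2\}$. Put

$$
R_b=P\sum_S(-1)^{|S|}\mathbf Y_{S,b},\qquad W_{i,b}=P_{-i}\sum_{S\ni i}\mathbf Y_{S,b},
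$$

$$
G=P\mathbf Y_{\emptyset,1}\mathbf Y_{\emptyset,2}'P+\exp\Big(-\frac12\sum_i\|W_{i,1}-W_{i,2}\|^2\Big)R_1R_2'. \tag{4}
$$

In both cases $G$ is free of $\delta_{t,k}$ and $\theta_{t,k}$. Define $\mathcal H_x=\{z\in\mathcal L:\sigma(z)_1=x\}$ and $w_j(z)=-\sigma(z)_j$. For $z\in\mathcal H_1$, the weights $w(z)$ sum to one and match $Z_1$.

Now order the pre-treatment cells uniformly at random. Form three disjoint folds, numbered $0,1,2$, of $n=\lfloor N/(3\ell)\rfloor$ groups each. Choose $a\in(0,1)$, set $M=\lceil a^4n\rceil$, and proceed as follows.

1. In fixed orthonormal bases, clip the entries of each $G_g$ in fold 0 to $[-a^{-2},a^{-2}]$, and average to obtain $\check G$. Restrict $\check G$ to $\mathcal H_0$, set its singular values not exceeding $a$ to zero, and let $H$ be the Moore–Penrose inverse.
2. For $h=1,2$, let $\widehat\Pi_h$ be the average of $(I-HG_{g_1})\cdots(I-HG_{g_M})$ over all sequences of $M$ distinct groups in fold $h$.
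3. Let $z_0$ maximize $\min_jw_j(\widehat\Pi_1z)$ over $z\in\mathcal H_1$ with $\|z\|\le2$, breaking ties by the smallest norm.
4. Put $\tilde w=w(\widehat\Pi_2z_0)$, and let $\hat w$ be the point of $\mathcal W$ nearest to $\tilde w$.

Step 2 removes the mean imbalance at a geometric rate in $M$. Step 3 steers the weights away from the boundary, so that the projection in step 4 rarely changes them. The estimator is

$$
\widehat\tau_{1t,k}=Y_{1t,k}-\sum_j\hat w_jY_{jt,k}.
$$

Averaging $\hat w$ over the orderings removes the randomization and preserves the upper bounds below.

### 2.3 The order of the bias

Positive constants $c,C$ may depend on $p,\bar m,\bar\lambda,\underline\xi$, the $Z_i$ and $\mu_2,\dots,\mu_{J+1}$. Under Condition 4(a), they do not depend on $\mu_1$, and hence not on $d$. Under Condition 4(b), they are uniform over any compact set of values of $\mu_1$ satisfying Conditions 3 and 4(b). The same convention applies to "large $N$" and "small $a$".

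**Proposition 1.** *Suppose that Conditions 1–4 hold and $N$ is large. Let $t>T_0$ and $k\le K$.*

*(i) With $a=N^{-1/8}$,*

$$
|\mathbb E(\widehat\tau_{1t,k})-\tau_{1t,k}|\le C\left\{\frac{e^{-cNd^2}}{\sqrt N}+\frac1{(\sqrt N+Nd)^{p-1}}\right\}.
$$

*(ii) If also $\mathbb E\exp(\varepsilon_{it,k}^2/\bar\sigma^2)\le2$ in all pre-treatment cells, then for any small fixed $a$,*

$$
|\mathbb E(\widehat\tau_{1t,k})-\tau_{1t,k}|\le C\,\frac{e^{-cNd^2}}{\sqrt N},
$$

*where the constants also depend on $a$ and $\bar\sigma$.*

*In both cases $\mathbb E\|\beta(\hat w)\|^2\le C/N$.*

The estimator in (i) uses no knowledge of $p$, $d$, $f$ or the constants in the conditions. The last statement shows that the realized imbalance keeps the order $N^{-1/2}$ that TLP obtain under a perfect fit.

**Proposition 2.** *Fix $p\ge2$, the $Z_i$ and $\mu_2,\dots,\mu_{J+1}$. Suppose that $\mathcal W$ contains a strictly positive vector and that $\sum_jw_j\mu_j$ is not constant on $\mathcal W$. There are positive constants $\bar m,\bar\lambda,\underline\xi,d_0,c,C$ for which the following holds for all large $N$ and all $d\in[0,d_0]$.*

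*Take any post-treatment cell and any rule, possibly randomized, that maps pre-treatment data to convex weights. In some model satisfying Conditions 1–3, with depth at least $d$ and each unit's shocks identically distributed, the resulting SC estimator has absolute bias at least*

$$
c\left\{\frac{e^{-CNd^2}}{\sqrt N}+\frac1{(\sqrt N+Nd)^{p-1}}\right\}.
$$

*If all shocks are required to be standard normal, the bound holds with the first term alone.*

These models satisfy Condition 4 uniformly if the donor pool satisfies 4(a), or if every set of $J-1$ controls is informative. For such pools, the two propositions give the minimax bias of convex weights for all $d\le d_0$, up to the values of $c$ and $C$. In particular, the order $N^{-1/2}$ can be improved if and only if $d\sqrt N\to\infty$.

The obstacle in Proposition 2 is nonnegativity. Without it, two moments suffice for an exponential rate, even on the boundary.

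**Corollary 1.** *Suppose that Conditions 1–4 hold with $p=2$, that $a$ is small and fixed, and that $N$ is large. The SC estimator with the signed weights $\tilde w$ has absolute bias at most $Ce^{-cN}$, and $\mathbb E\|\beta(\tilde w)\|^2\le C/N$. The constants also depend on $a$.*

### 2.4 Adjusting for differences in levels

Now add an arbitrary level $\alpha_{i,k}$ to (2), and let $K,T_0\ge2$. To estimate the effect on outcome $k$, compute $\hat w$ from the differences $Y_{i(2u),k'}-Y_{i(2u-1),k'}$ with $u\le\lfloor T_0/2\rfloor$ and $k'\ne k$. As in Ferman and Pinto (2021) and TLP, let $\dot Y_{it,k}$ be the outcome minus its pre-treatment mean, and define

$$
\widehat\tau^{\rm DM}_{1t,k}=\dot Y_{1t,k}-\sum_j\hat w_j\dot Y_{jt,k}.
$$

**Corollary 2.** *Suppose that Conditions 1–4 hold, with the eigenvalue bound imposed on the corresponding differences of the $\lambda_{t,k'}$. Then Proposition 1 holds for $\widehat\tau^{\rm DM}_{1t,k}$.*

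## 3 Analytical illustration: two control units

Let $J=2$, $r=0$, $f=1$, $\delta_{t,k}=0$ and $\lambda_{t,k}\in\{-1,1\}$, with $\lambda_{t,k}=1$ in the target cell.

First take $\mu_2=0$, $\mu_3=1$, $0<\mu_1<1$, and i.i.d. shocks with variance $v$. The least-squares weight on unit 3 converges to the minimizer of $(\mu_1-w)^2+v\{w^2+(1-w)^2\}$. Its bias therefore converges to $v(2\mu_1-1)/(1+2v)$. Condition 4(b) holds because $d=\min(\mu_1,1-\mu_1)>0$, so our weights have bias $O(N^{-(p-1)})$.

A second example shows that Conditions 1–3 alone are not enough. Let $\mu_1=0$, and let $(\mu_2,\mu_3)$ be either $(1/2,-1/4)$ or $(1/4,-1/2)$, so that $d=1/3$. Let the treated unit's shocks be standard normal, and let the control outcomes take the values $\pm1$ with means $\mu_j\lambda_{t,k}$.

Draw the pre-treatment $\lambda_{t,k}$ as independent fair signs. In both models the two control outcomes then have mean zero and cross-moment $-1/8$, so the pre-treatment data have the same law. The average biases are $\frac14-\frac34\mathbb E\hat w_2$ and $\frac12-\frac34\mathbb E\hat w_2$. For every $N$, any rule thus has absolute bias at least $1/8$ for one of the models and some sequence of signs.

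## 4 Conclusion

Related outcomes can reduce the bias of an SC estimator much faster than $(KT_0)^{-1/2}$. The attainable order is set by the tails of the shocks and by the depth of the treated unit among the controls. For applied work, this favors donor pools that surround the treated unit.

The results have limits. The faster rates concern the bias, and the post-treatment shocks remain in the estimation error. Condition 4 is sufficient, but we do not claim it is the weakest possible. Finally, the sizes of (3) and (4) grow exponentially in $J$, so the construction establishes what is attainable for large $KT_0$. We have not studied its small-sample performance.

## Appendix A. Technical Derivations and Proofs

Matrix norms are operator norms, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$.

### Properties of the moment matrices

Let $\mathcal V=\{z\in\mathcal L:\boldsymbol\mu'z_B=0\text{ for all }B\}$ in case (a), and $\mathcal V=\{z\in L:\boldsymbol\mu'z=0\}$ in case (b). Put $s=\dim\mathcal L-\dim\mathcal V$.

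In both cases, $\mathbb EG$ depends on the cells of a group only through their $\lambda_{t,k}$. Let $\Gamma$ be its mean when these are drawn independently from the empirical distribution $\nu$ of the pre-treatment $\lambda_{t,k}$.

**Lemma 1.** *Under Conditions 1–4:*

*(i) For every group, $\mathbb EG$ vanishes on $\mathcal V$ and $\|G\|_p\le C$. With sub-Gaussian shocks, $\mathbb Ee^{c\|G\|}\le C$.*

*(ii) Some $z^*\in\mathcal V\cap\mathcal H_1$ has $\|z^*\|\le2$ and $\min_jw_j(z^*)=d$.*

*(iii) The restriction of $\Gamma$ to $\mathcal H_0$ has rank $s$, and its nonzero singular values are at least a constant $\gamma>0$.*

*Proof.* (i) The norm $\|G\|$ is bounded by a fixed number of products of two independent factors. Each factor has a bounded $p$th moment, and is sub-Gaussian if the shocks are. This gives the moment bounds.

In case (a), independence gives $\mathbb EGz=(P_{B^c}\boldsymbol\mu\lambda\lambda'\boldsymbol\mu'z_B)_B$, which vanishes on $\mathcal V$.

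In case (b), let $z\in\mathcal V$. The first term of (4) applied to $z$ has mean zero by independence. For the second term,

$$
R_2'z=\sum_iz_i\sum_S(-1)^{|S|}\varepsilon_{i,(S,2)}.
$$

Fix $i$, and exchange $\varepsilon_{i,(S,2)}$ with $\varepsilon_{i,(S\cup\{i\},2)}$ for every $S\not\ni i$. This preserves the joint law and reverses the sign of the inner sum. It leaves $W_{i,2}$ unchanged, since $W_{i,2}$ does not involve unit $i$. It leaves $W_{j,2}$ unchanged for $j\ne i$, since it permutes the sets containing $j$. The cells with $b=1$ are untouched. Hence each $i$ contributes zero to $\mathbb EGz$.

(ii) Let $w^*$ attain the depth. In case (b), take $z^*=(1,-w^*)$. In case (a), write $w^*$ as a convex combination of vertices of the polytope $\{w\in\mathcal W:\beta(w)=0\}$. A vertex $w$ has at most $r+f+1$ nonzero entries, so $(1,-w)$ lies in some $L_{\{1\}\cup B}$. Place it in that component of $\mathcal L$, and let $z^*$ be the same convex combination of these elements. Each has norm at most 2.

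(iii) We first show that $\ker\Gamma=\mathcal V$. One inclusion follows from (i). Suppose that $\Gamma z=0$.

In case (a), fix $B$ and put $\beta=\boldsymbol\mu'z_B$. Some $u\in L_{B^c}$ has $\boldsymbol\mu'u=\beta$. Then $0=u'P_{B^c}\boldsymbol\mu\Lambda\beta=\beta'\Lambda\beta$, so $\beta=0$.

In case (b), put $\beta=\boldsymbol\mu'z$. We use the differencing argument behind the Darmois–Skitovich theorem (see Kagan et al., 1973). Let the $\eta_i$ be independent standard normal vectors in $L_{-i}$, and put $\eta_S=\sum_{i\in S}\eta_i$. Under sampling from $\nu$, the two halves of a group give i.i.d. copies of $(P\mathbf Y_S)_S$. Writing the exponential in (4) as a Gaussian characteristic function gives

$$
z'\Gamma z=(\mathbb E_\nu\beta'\lambda)^2+\mathbb E_\eta\Big|\mathbb E\Big[z'R_1\exp\Big(\mathrm i\sum_S\eta_S'\mathbf Y_{S,1}\Big)\Big]\Big|^2.
$$

Thus $\mathbb E_\nu\beta'\lambda=0$ and, by continuity, the inner expectation is zero for every $\eta$.

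On $L$, the characteristic function of $P\mathbf Y$ is $\varphi(x)=\hat\nu(\boldsymbol\mu'x)\prod_i\hat F_i(x_i)$, where hats denote characteristic functions. For small $\eta$, dividing the inner expectation by $\prod_S\varphi(\eta_S)$ yields

$$
\sum_S(-1)^{|S|}\,\partial_z\log\varphi(\eta_S)=0,
$$

where $\partial_z$ is the derivative in direction $z$. The terms involving $\hat F_i$ cancel in pairs, because $\eta_S$ and $\eta_{S\cup\{i\}}$ have the same $i$th coordinate.

By informativeness, choose $u_i\in L_{-i}$ with $\boldsymbol\mu'u_i=\beta$, and take $\eta_i=y_iu_i$ for small scalars $y_i$. With $\psi(y)=\log\hat\nu(y\beta)$, we obtain

$$
\sum_S(-1)^{|S|}\psi'\Big(\sum_{i\in S}y_i\Big)=0.
$$

Differentiating once in each $y_i$ gives $\psi^{(J+2)}=0$ near zero, so $\psi$ is a polynomial there. Since $\beta'\lambda$ is bounded, the identity $e^{\psi(y)}=\hat\nu(y\beta)$ extends to $y\in\mathbb C$ and gives $\operatorname{Re}\psi(y)\le\bar\lambda\|\beta\||y|$. Hence $\psi$ has degree at most one. Then $\beta'\Lambda\beta=-\psi''(0)=0$, so $\beta=0$.

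This proves $\ker\Gamma=\mathcal V$. Since $\mathcal L=\mathcal H_0\oplus\mathbb Rz^*$ and $\Gamma z^*=0$, the restriction to $\mathcal H_0$ has rank $s$.

For uniformity, note that $s=\dim\boldsymbol\mu'L$ in case (b), and that $s$ is this dimension times the number of sets $B$ in case (a). Condition 3 gives $\boldsymbol\mu'L=\boldsymbol\mu'L_{-1}$, so $s$ does not depend on $\mu_1$. The parameters $\mu_1$, $\nu$ and, in case (b), the $F_i$ range over compact sets, with weak convergence for distributions. The matrix $\Gamma$ is continuous in them, because $G$ is continuous in its arguments and has bounded second moments. The $s$th singular value therefore has a positive minimum. If $s=0$, take $\gamma=1$. ∎

### Symmetrized products

Let $x_1,\dots,x_n$ be independent random vectors in $\mathbb R^D$. For a monomial $x^\alpha$, let $U_\alpha$ be its average over all ways of taking its $|\alpha|$ factors from distinct vectors $x_g$. For a matrix polynomial $\Phi(x)=\sum_\alpha A_\alpha x^\alpha$ of degree at most $n$, put $Q_l=\sum_{|\alpha|=l}A_\alpha U_\alpha$.

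**Lemma 2.** *Suppose that $\sum_g\mathbb Ex_g=0$, that $\|x_g\|_p\le C_0$ for all $g$, and that $\|\Phi\|\le\bar\Phi$ on the complex polydisc of radius $\rho$. Then, for $1\le l\le n$ and $2\le q\le p$,*

$$
\|Q_l\|_q\le\bar\Phi\,\big(C_1\sqrt{ql/n}\big)^l. \tag{A.1}
$$

*If $\mathbb Ee^{c_0\|x_g\|}\le C_0$ for all $g$, then (A.1) also holds for every $q\ge2$ with $ql\le c_1n$. The constants $c_1,C_1$ depend only on $D,\rho,p,c_0,C_0$.*

*Proof.* For $|\alpha|=l$, $U_\alpha$ is the coefficient of $\zeta^\alpha$ in $\prod_g(1+\zeta'x_g)$ multiplied by $\alpha!(n-l)!/n!$. This multiplier is at most $\binom nl^{-1}\le(l/n)^l$.

Let every coordinate of $\zeta\in\mathbb C^D$ have modulus $\omega=\sqrt{l/(qn)}\le1$. For complex $y$ and $q\ge2$, Taylor's theorem gives

$$
|1+y|^q\le1+q\operatorname{Re}y+\tfrac12q^2|y|^2(1+|y|)^{q-2}.
$$

It follows that

$$
\mathbb E|1+\zeta'x_g|^q\le\exp\big(q\operatorname{Re}\zeta'\mathbb Ex_g+Cq^2\omega^2\big).
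$$

For $q\le p$, this uses the moment bound. In the second case, it uses $(1+|y|)^{q-2}\le e^{q|y|}$ and $q\omega\le\sqrt{c_1}$ with $c_1$ small.

The linear terms cancel on multiplying over $g$, so $\|\prod_g(1+\zeta'x_g)\|_q\le e^{Cl}$. Cauchy's formula and Minkowski's inequality give

$$
\|U_\alpha\|_q\le(l/n)^l\omega^{-l}e^{Cl}=\big(e^C\sqrt{ql/n}\big)^l.
$$

Finally, $\|A_\alpha\|\le\bar\Phi\rho^{-l}$, and there are at most $D^l$ monomials of degree $l$. ∎

### Nonnegative estimators of a normal mean

**Lemma 3.** *Let $\xi\sim N(0,1)$, $\kappa\ge1$, and let $\chi\ge0$ be bounded and measurable. For an absolute constant $C$,*

$$
\epsilon:=\sup_{y\in[\kappa,2\kappa]}|\mathbb E\chi(y+\xi)-y|\ge e^{-C\kappa^2}.
$$

*Proof.* Let $\phi$ be the standard normal density, $m=\lceil32\kappa^2\rceil$ and $h=\kappa/(2m)$. Expanding the power gives

$$
0\le\phi(x-2\kappa)\big(e^{h(2\kappa-x)}-1\big)^{2m}=\sum_{i=0}^{2m}b_i\,\phi(x-y_i),
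$$

where $y_i=2\kappa-ih\in[\kappa,2\kappa]$ and $b_i=(-1)^i\binom{2m}ie^{i^2h^2/2}$. Integrating against $\chi$ yields $\epsilon\sum|b_i|\ge-\sum b_iy_i$. Also, $\sum|b_i|\le4^me^{\kappa^2/2}$.

Next integrate the identity against $-x$, substitute $u=2\kappa-x$, and pair $u$ with $-u$:

$$
-\sum_ib_iy_i=\int_0^\infty\big\{u-2\kappa-(u+2\kappa)e^{-\kappa u}\big\}(e^{hu}-1)^{2m}\phi(u)\,du.
$$

The term in braces is at least $-4\kappa$ everywhere, and at least $\kappa$ for $u\ge4\kappa$. Put $A=(e^{4\kappa h}-1)^{2m}\ge(2/33)^{2m}$. The power in the integral is at most $A$ for $u\le4\kappa$, and at least $4^mA$ for $u\ge8\kappa$.

Since $4^m\,\mathbb P(\xi\ge8\kappa)\ge4^m\phi(9\kappa)\ge3$, the integral is at least $3\kappa A-2\kappa A\ge A$. Hence $\epsilon\ge33^{-2m}e^{-\kappa^2/2}$. ∎

### Proofs

**Proof of Proposition 1.** Assume that $a$ is small and $a^4n\ge1$, so that $M\le2a^4n$. The constants in Steps 1–4 do not depend on $a$.

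*Step 1: the preliminary fold.* Let $\Gamma_h$ be the average of $\mathbb EG_g$ over fold $h$, given the ordering. Define the event

$$
\mathcal E=\Big\{\max_h\|\Gamma_h-\Gamma\|\le\gamma/24,\quad\|\check G-\Gamma_0\|\le a\Big\}.
$$

Sampling $\ell$ cells with and without replacement differs by at most $\ell^2/N$ in total variation, so $\|\mathbb E\Gamma_h-\Gamma\|\le C/N$. Transposing two cells changes $\Gamma_h$ by at most $C/n$. Azuma's inequality, applied as the ordering is revealed cell by cell, shows that the first requirement fails with probability at most $Ce^{-cn}$.

Clipping changes the mean of an entry by at most $Ca^2$. The clipped entries have bounded variance and absolute value at most $a^{-2}$. Bernstein's inequality therefore gives

$$
\mathbb P(\mathcal E^c)\le Ce^{-ca^3n}. \tag{A.2}
$$

In the rest of Steps 1–4, we condition on the ordering and on fold 0, and assume that $\mathcal E$ holds.

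The matrix $\Gamma_0$ vanishes on $\mathcal V$, so it has rank at most $s$. For $a\le\gamma/24$, Weyl's inequality shows that $\check G$ restricted to $\mathcal H_0$ has $s$ singular values of at least $\gamma/2$, while the others are at most $a$. Thus $\|H\|\le2/\gamma$, the range $\mathcal R\subseteq\mathcal H_0$ of $H$ has dimension $s$, and $H\check G$ is the identity on $\mathcal R$. Since $\|\Gamma_h-\check G\|\le\gamma/8$,

$$
\|(I-H\Gamma_h)z\|\le\|z\|/4\qquad\text{for }z\in\mathcal R. \tag{A.3}
$$

As $H\Gamma_h$ vanishes on $\mathcal V$, it follows that $\mathcal R\cap\mathcal V=\{0\}$, and so $\mathcal L=\mathcal V\oplus\mathcal R$. Let $\Pi$ be the projection on $\mathcal V$ along $\mathcal R$. Then $\|H\Gamma_hz\|\ge\frac34\|(I-\Pi)z\|$ for all $z$, which gives $\|I-\Pi\|\le C$.

*Step 2: the mean of $\widehat\Pi_h$.* Fix $h\in\{1,2\}$. Let $\mathcal X$ be the space of linear maps from $\mathcal L$ to $\mathcal R$, with orthonormal coordinates. Define

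$$
x_g=H(G_g-\Gamma_h)\in\mathcal X,\qquad\Phi(x)=(I-H\Gamma_h-x)^M.
$$

The means of the $x_g$ sum to zero over the fold. Expanding the products that define $\widehat\Pi_h$ gives $\widehat\Pi_h=\Phi(0)+\sum_{l=1}^MQ_l$.

Let $x$ lie in the complexification of $\mathcal X$ with $\|x\|\le1/4$, and put $X=H\Gamma_h+x$. By (A.3), $I-X$ maps the complexification of $\mathcal R$ to itself with norm at most $1/2$. Hence

$$
\|\Phi(x)\|=\Big\|I-\sum_{i=0}^{M-1}(I-X)^iX\Big\|\le1+2\|X\|\le C,
$$

and Lemma 2 applies with $\bar\Phi=C$. If $x$ also vanishes on $\mathcal V$, then $X\Pi=0$ and

$$
\|\Phi(x)-\Pi\|=\|(I-X)^M(I-\Pi)\|\le C2^{-M}. \tag{A.4}
$$

By independence, $\mathbb E\widehat\Pi_h$ is obtained by replacing each $x_g$ with $\mathbb Ex_g$. These means vanish on $\mathcal V$ by Lemma 1(i). We may therefore apply Lemma 2 a second time, to the nonrandom vectors $\mathbb Ex_g$ and the polynomial $\Phi-\Pi$ on the subspace of maps vanishing on $\mathcal V$. There $\bar\Phi=C2^{-M}$ by (A.4).

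Take $a$ so small that $C_1\sqrt{pM/n}\le1/4$ in both applications. Summing (A.1) over $l$ gives

$$
\|\mathbb E\widehat\Pi_h-\Pi\|\le C2^{-M}. \tag{A.5}
$$

*Step 3: the tails of $\widehat\Pi_h$.* Put $e_h=\sum_{l=1}^M\|Q_l\|$, so that $\|\widehat\Pi_h-\Pi\|\le e_h+C2^{-M}$. Summing (A.1) gives

$$
\|e_h\|_p\le Cn^{-1/2},\qquad\big\|e_h-\|Q_1\|\big\|_p\le C/n. \tag{A.6}
$$

We claim that, for $0\le y\le1$,

$$
\mathbb E(e_h-y)_+\le C\big\{n^{-1/2}e^{-cny^2}+(\sqrt n+ny)^{1-p}\big\}. \tag{A.7}
$$

For $y\le n^{-1/2}$, this follows from (A.6). For larger $y$, we use the Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8). It states that independent centered real variables $V_g$ satisfy, for $p\ge2$ and $u>0$,

$$
\mathbb P\Big(\sum V_g\ge u\Big)\le C_pu^{-p}\sum\mathbb E|V_g|^p+\exp\Big(-c_pu^2\Big/\sum\mathbb EV_g^2\Big).
$$

The term $Q_1$ is a bounded linear function of $n^{-1}\sum_g(x_g-\mathbb Ex_g)$. Applying the inequality to each coordinate gives $\mathbb P(\|Q_1\|>u)\le C(n^{1-p}u^{-p}+e^{-cnu^2})$. Integrating over $u>y/2$,

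$$
\mathbb E(\|Q_1\|-y/2)_+\le C\{(ny)^{1-p}+n^{-1/2}e^{-cny^2}\}.
$$

For the remaining terms, use $(v-u)_+\le v^pu^{1-p}$ for $v\ge0$, $u>0$. With (A.6), this gives $\mathbb E(e_h-\|Q_1\|-y/2)_+\le Cn^{-p}y^{1-p}$, which proves (A.7).

With sub-Gaussian shocks, the second term of (A.7) can be omitted. To see this, let $m=\epsilon ny^2$ for a small constant $\epsilon$. For $l\le m/2$, apply (A.1) with $q=m/l$:

$$
\|Q_l\|_q\le C(C_1\sqrt\epsilon\,y)^l\le8^{-l}y,\qquad\text{so}\qquad\mathbb E(\|Q_l\|-2^{-l}y)_+\le2^{-l}y\,4^{-m}.
$$

For $m/2<l\le M$, (A.1) with $q=2$ gives $\mathbb E\|Q_l\|\le Cn^{-1/2}\sqrt l\,4^{-l}$. Summing over $l$,

$$
\mathbb E(e_h-y)_+\le y4^{-m}+Cn^{-1/2}2^{-m/2}\le Cn^{-1/2}e^{-cny^2}. \tag{A.8}
$$

*Step 4: the weights.* Since $H$ takes values in $\mathcal H_0$, each $\widehat\Pi_h$ preserves $\mathcal H_1$. Thus $\tilde w$ sums to one and matches $Z_1$. Since $\Pi z_0\in\mathcal V$,

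$$
\beta(\tilde w)=\boldsymbol\mu'\sigma\big((\widehat\Pi_2-\Pi)z_0\big).
$$

The vector $z_0$ is bounded and independent of fold 2. By (A.5) and (A.6),

$$
\|\mathbb E\beta(\tilde w)\|\le C2^{-M},\qquad\|\beta(\tilde w)\|_2\le C(n^{-1/2}+2^{-M}). \tag{A.9}
$$

The point $z^*$ is feasible in the problem defining $z_0$, and $\Pi z^*=z^*$. Therefore

$$
\min_jw_j(\widehat\Pi_1z_0)\ge\min_jw_j(\widehat\Pi_1z^*)\ge d-C\|\widehat\Pi_1-\Pi\|.
$$

Replacing $\widehat\Pi_1$ by $\widehat\Pi_2$ on the left gives $\min_j\tilde w_j\ge d-C_2(e_1+e_2+2^{-M})$ for some $C_2\ge1$.

Hoffman's (1952) bound states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints. With $y=d/(2C_2)$, it yields

$$
\|\hat w-\tilde w\|\le C\{(e_1-y)_++(e_2-y)_++2^{-M}\}. \tag{A.10}
$$

*Step 5: conclusion.* Because $\hat w\in\mathcal W$,

$$
\widehat\tau_{1t,k}-\tau_{1t,k}=\lambda_{t,k}'\beta(\hat w)+\varepsilon_{1t,k}-\sum_j\hat w_j\varepsilon_{jt,k}. \tag{A.11}
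$$

The post-treatment shocks are centered and independent of $\hat w$, so the bias is $\lambda_{t,k}'\mathbb E\beta(\hat w)$. On $\mathcal E^c$, the imbalance $\beta(\hat w)$ is bounded. Since $n$ is of order $N$, combining (A.2), (A.7), (A.9) and (A.10) bounds the absolute bias by

$$
C\big\{N^{-1/2}e^{-cNd^2}+(\sqrt N+Nd)^{1-p}+e^{-ca^4N}\big\}.
$$

For $a=N^{-1/8}$, the last term is absorbed by the second, which proves (i). In (ii), the second term is absent by (A.8). The last term is then absorbed by the first after decreasing $c$, because $a$ is fixed and $d\le1$.

The bound on $\mathbb E\|\beta(\hat w)\|^2$ follows from (A.2), (A.6), (A.9) and (A.10). ∎

**Proof of Proposition 2.**

*Reduction to one parameter.* Write $\mu(w)=\sum_jw_j\mu_j$, and choose $\lambda^*$ such that $\mu(w)'\lambda^*$ is not constant on $\mathcal W$. Let $w^-$ minimize this function on $\mathcal W$, and let $w^+\in\mathcal W$ have $d_1=\min_jw_j^+>0$. The point $w^+$ is in the relative interior of $\mathcal W$, so it is not a minimizer. Rescale $\lambda^*$ so that $\mu(w^+-w^-)'\lambda^*=1$.

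By linear programming duality, there are $\delta^*$ and $\theta^*$ such that

$$
y_j:=\delta^*+Z_j'\theta^*+\mu_j'\lambda^*\ge0\quad\text{for all }j\ge2,\qquad\sum_jw_j^-y_j=0.
$$

Use these coefficients after the treatment. For $\vartheta\in[0,1]$, let $\mu_1=\mu((1-\vartheta)w^-+\vartheta w^+)$. This model has depth at least $\vartheta d_1$, and $\mathbb EY^0_{1t,k}=\vartheta$ for $t>T_0$. The bias of any convex weights $\hat w$ is therefore $\vartheta-\mathbb E\hat\vartheta$, where $\hat\vartheta=\sum_j\hat w_jy_j\ge0$.

Before the treatment, set $\delta_{t,k}=0$ and $\theta_{t,k}=0$. Let $\lambda_{t,k}$ cycle through a basis of $\mathbb R^f$ contained in the hyperplane $\{\lambda:\mu(w^+-w^-)'\lambda=1\}$. Condition 2 then holds for large $N$. Each pre-treatment outcome of unit 1 equals a known constant plus $\vartheta$ plus a shock. Give the controls standard normal shocks.

Put $d_0=d_1/2$ and $\vartheta_0=\max(d/d_1,N^{-1/2})\le1/2$. Every $\vartheta\in[\vartheta_0,2\vartheta_0]$ gives depth at least $d$.

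*Normal shocks.* If unit 1 also has standard normal shocks, a statistic $X\sim N(\sqrt N\vartheta,1)$ is sufficient for $\vartheta$. Apply Lemma 3 to $\chi(X)=\sqrt N\,\mathbb E(\hat\vartheta\mid X)$ with $\kappa=\sqrt N\vartheta_0$. The largest absolute bias over $[\vartheta_0,2\vartheta_0]$ is at least $N^{-1/2}e^{-CN\vartheta_0^2}$. Since $N\vartheta_0^2\le1+Nd^2/d_1^2$, this gives the first term.

*Heavy tails.* We hide a shift in a rare large shock, a standard device in mean estimation (see Devroye et al., 2016). Put

$$
\pi=(4N\vartheta_0)^{-p},\qquad\Delta=4N\vartheta_0\pi=(4N\vartheta_0)^{1-p}.
$$

Then $N\pi\le1/16$ and $\Delta\le\vartheta_0/4$.

Model 0 has $\vartheta=2\vartheta_0$ and normal shocks. Model 1 has $\vartheta=2\vartheta_0-\Delta$, and the shocks of unit 1 are independent copies of $\xi+\Delta(1-V/\pi)$. Here $\xi$ is standard normal and $V$ is an independent Bernoulli($\pi$) variable. These shocks are centered, and their $p$th moment is bounded because $\mathbb E|\Delta V/\pi|^p=1$.

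With probability at least $1-N\pi$, all $N$ pre-treatment Bernoulli variables are zero. Given this event, the pre-treatment data have the law of model 0. As $\hat\vartheta\ge0$, we obtain $\mathbb E_1\hat\vartheta\ge(1-N\pi)\mathbb E_0\hat\vartheta$. If both absolute biases are at most $\epsilon$, then

$$
2\vartheta_0-\Delta+\epsilon\ge(1-N\pi)(2\vartheta_0-\epsilon)\ge2\vartheta_0-\Delta/2-\epsilon.
$$

Hence $\epsilon\ge\Delta/4\ge c(\sqrt N+Nd)^{1-p}$. The larger of the two lower bounds is at least half their sum. ∎

**Proof of Corollary 1.** The weights $\tilde w$ always sum to one and match $Z_1$, so (A.11) applies to them. On $\mathcal E$, use (A.9). On $\mathcal E^c$, we still have $\|H\|\le1/a$. Independence and Minkowski's inequality then bound the conditional second moment of $\|\widehat\Pi_2\|$ by $(C/a)^{2M}$.

By (A.2), the contribution of $\mathcal E^c$ to the first two moments of $\|\beta(\tilde w)\|$ is at most

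$$
C\exp\{-ca^3n+4a^4n\log(C/a)\},
$$

where $c$ and $C$ do not depend on $a$. For small fixed $a$, this is exponentially small in $N$. ∎

**Proof of Corollary 2.** Differencing removes $\alpha_{i,k}$. The differences use disjoint cells, so they follow (2) and satisfy Conditions 1–4 with modified constants. Sub-Gaussianity is also preserved. There are between $N/6$ and $N$ of them, so the proof of Proposition 1 gives the same bounds on $\mathbb E\beta(\hat w)$ and $\mathbb E\|\beta(\hat w)\|^2$.

Equation (A.11) holds for $\widehat\tau^{\rm DM}_{1t,k}$ with demeaned coefficients and shocks. These shocks belong to outcome $k$, so they are independent of $\hat w$. Finally, $\|\dot\lambda_{t,k}\|\le2\bar\lambda$. ∎
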